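# Exact round complexity of decentralized regularized least squares with Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a fixed network hold Gaussian regression samples and seek the minimizer of the least squares loss plus a convex regularizer $h\circ B$. We let the dimension $p$ and the sample sizes grow proportionally, and assume that the usual state evolution equations have a nondegenerate limiting solution. We verify this assumption, along subsequences, for Fused Lasso and group Lasso penalties with no rank condition on $B$. For every connected graph and every fixed $T$, we determine the smallest limiting error that a node can reach in $T$ communication rounds. The lower bound holds for all protocols whose messages have $o(p^2)$ bits, with unrestricted local computation. An explicit algorithm that knows the law of the data approaches it with messages of $O(p\log p)$ bits. The optimal linear rate depends on the graph through its distance matrix, by an explicit eigenvalue equation.

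**Key words.** Decentralized optimization, communication complexity, lower bounds, Fused Lasso, approximate message passing

**MSC codes.** 65K10, 68Q11, 62J07

## 1. Introduction

A basic task in distributed learning is to solve

$$\min_{x\in\mathbb R^p}\;F(x)=\frac1{2N}\sum_{i=1}^n\|y_i-A_ix\|^2+g(x),\qquad g=h\circ B,\tag{1.1}$$

where node $i$ of a connected graph holds $N_i$ samples $(A_i,y_i)$, $N=\sum_iN_i$, and $g$ is proper, closed and convex.

Tang, Liu and Mao [16] solve such problems by a multi-consensus primal-dual fixed point method. They prove a linear rate when the loss is strongly convex and $B$ has full row rank. Their communication bound is a product of a condition number, a mixing time of the network and logarithmic factors. Without these two conditions, as for the 2d Fused Lasso, they prove convergence with no rate. Their simulations use Gaussian designs.

We ask how many rounds such data actually require, on a given graph and for the best possible method. We work with a fixed graph in the proportional limit $p\to\infty$, under the nondegeneracy condition of Assumption 3.2.

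- **The exact error.** Among protocols with $o(p^2)$-bit messages that may depend on the law of the data, the optimal squared error at node $i$ after $T$ rounds solves
$$e_i(T)=\Phi\Big(\sum_j\pi_j\,e_j(T-d_{ij})\Big).$$
Here $d_{ij}$ is the graph distance, $\pi_j$ is the share of samples at node $j$, and $\Phi$ is an explicit scalar function (Theorem 3.4).
- **The exact rate.** Unless $\Phi\equiv0$, the error decays like $e^{-\gamma T}$, where the matrix $\Phi'(0)(\pi_je^{\gamma d_{ij}})_{ij}$ has spectral radius one (Theorem 3.6).
- **Unknown regression vector.** For a bounded signal, and along a subsequence of dimensions, every exponent below $\gamma$ is attained by a protocol that depends on the true regression vector only through scalar tuning constants (Theorem 3.7).

**Related work.** The multi-round lower bounds of Arjevani and Shamir [2] and Scaman et al. [14] concern worst-case functions and algorithms whose iterates stay in prescribed linear spans. The bound in [2] that drops this restriction covers a single round. Yarmoshik and Klimenko [20] recently obtained an additional logarithmic factor for worst-case functions on expanders. The lower bounds in [1, 19] concern the total number of bits. Average-case rates are known for centralized first-order methods on quadratics [13] and for consensus on regular graphs [11]. For sparse regression, Maros et al. [9] bound the number of rounds needed to reach statistical precision. We know of no earlier determination of the optimal error after $T$ rounds for unrestricted protocols, even for two nodes and $g=0$.

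Our algorithm is a delayed form of approximate message passing [7]. Its analysis uses the conditioning method of [4]; see [3] for nonseparable penalties. The closest optimality result is that of Celentano, Montanari and Wu [6], for centralized first-order methods. Martingale increments are used as queries in [10]. Our lower bound adapts two ideas from discrete complexity to Gaussian matrices: pointer chasing [12] and presampling [18].

Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 evaluates them on particular networks. The proofs are in the appendices. The abbreviation w.h.p. means with probability tending to one as $p\to\infty$.

## 2. Model and Algorithm

The data are
$$y_i=A_ix^\natural+\sigma w_i .$$
The rows of the $A_i$ are independent $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The $w_i$ are independent standard normal vectors, $\sigma>0$ is fixed, and $x^\natural$ is deterministic. Errors are measured in $\|x\|_\Sigma^2=x^\top\Sigma x$.

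In a *$T$-round protocol*, every node sends a string of $b$ bits to its neighbors at each time $t=0,\dots,T-1$. The string is an arbitrary measurable function of the node's data, shared random coins and the messages received so far. At time $T$ each node outputs a vector. The protocol may depend on the graph, $g$, $\Sigma$, $\sigma$ and $x^\natural$.

**2.1. Delayed message passing.** Fix parameters $\tau\ge\sigma$ and $\nu\in(0,1]$. Let $\xi,\xi'\sim\mathcal N(0,\Sigma^{-1}/N)$ be independent, and put
$$\operatorname{prox}(v)=\arg\min_x\Big\{g(x)+\frac\nu2\|x-v\|_\Sigma^2\Big\},\qquad \operatorname{prox}_s(v)=\mathbb E\operatorname{prox}(v+\sqrt s\,\xi').$$
For $0\le s\le\tau^2$ define
$$\Phi_p(s)=\mathbb E\|\operatorname{prox}(v+\sqrt s\,\xi')-\operatorname{prox}_s(v)\|_\Sigma^2,\qquad v=x^\natural+\sqrt{\tau^2-s}\,\xi .$$
This is the variance left in the output of the proximal map when a part of its input noise is hidden. Let $\Phi=\lim_p\Phi_p$.

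Set $e_j^\ell(t)=\tau^2$ for $t<0$ and all $\ell$. For $t\ge0$ set $e_j^0(t)=0$ and
$$s_i^\ell(t)=\sum_j\pi_je_j^{\ell-1}(t-d_{ij}),\qquad e_i^\ell(t)=\Phi(s_i^\ell(t)).\tag{2.1}$$

**Algorithm 2.1.** Choose a number of layers $L$ and a deterministic $x^0$ with $\sigma^2+\|x^0-x^\natural\|_\Sigma^2=\tau^2$. Put $m_j^\ell(t)=\pi_jx^\natural$ for $t<0$. At time $t\ge0$, node $i$ sets $x_i^0(t)=x^0$ and $r_i^{-1}(t)=0$, and computes for $\ell=0,\dots,L$
$$\begin{aligned}
x_i^\ell(t)&=\operatorname{prox}_{s_i^\ell(t)}\Big(\sum_jm_j^{\ell-1}(t-d_{ij})\Big)\qquad(\ell\ge1),\\
r_i^\ell(t)&=y_i-A_ix_i^\ell(t)+(1-\nu)\,r_i^{\ell-1}(t),\\
m_i^\ell(t)&=\pi_ix_i^\ell(t)+N^{-1}\Sigma^{-1}A_i^\top r_i^\ell(t).
\end{aligned}$$
The vectors $m_i^\ell(t)$ are relayed along shortest paths. The output is $x_i^L(T)$.

No node waits for consensus. Each uses the most recent vectors that could have reached it.

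**2.2. Fused Lasso and group Lasso.** These penalties are seminorms. We will use the condition
$$g(x)\ge\frac\lambda{\sqrt p}\sum_{k=1}^{p-1}|x_k-x_{k+1}|\tag{2.2}$$
for a fixed $\lambda>0$ and some ordering of the coordinates. Suppose the penalty level is at least a constant times $p^{-1/2}$. Then (2.2) holds for the 1d Fused Lasso, and for the 2d Fused Lasso with the pixels ordered along a snake path. It also holds for the group Lasso whose groups, overlapping or not, have bounded size and cover all coordinates.

## 3. Complexity Analysis

**Assumption 3.1.** The graph is undirected and connected, has $n\ge2$ nodes, and does not depend on $p$. As $p\to\infty$, $N_i/N\to\pi_i>0$ and $p/N\to\alpha\in(0,\infty)$.

The objects $g$, $\Sigma$ and $x^\natural$ may depend on $p$, and $\alpha>1$ is allowed.

**Assumption 3.2.** There are $\tau\ge\sigma$ and $\nu\in(0,1]$ such that $\Phi_p$ converges pointwise and
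$$\sigma^2+\mathbb E\|\operatorname{prox}(x^\natural+\tau\xi)-x^\natural\|_\Sigma^2\to\tau^2,\qquad \mathbb E\langle\xi,\operatorname{prox}(x^\natural+\tau\xi)\rangle_\Sigma\to(1-\nu)\tau .$$

These are the standard equations for the centralized estimator; see [5] for the Lasso. They do not involve the network.

**Proposition 3.3.** *Suppose that Assumption 3.1 holds, $g$ is a seminorm and $\|x^\natural\|_\Sigma$ is bounded. Suppose also that either*

*(a) $\alpha<1$, or*

*(b) condition (2.2) holds and the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$.*

*Then every sequence of dimensions has a subsequence along which Assumption 3.2 holds.*

By Lemma A.1, $\Phi$ is $(1-\nu)$-Lipschitz with $\Phi(0)=0$. Hence (2.1) converges as $\ell\to\infty$ to the unique $[0,\tau^2]$-valued solution of
$$e_i(t)=\tau^2\quad(t<0),\qquad e_i(t)=\Phi\Big(\sum_j\pi_je_j(t-d_{ij})\Big)\quad(t\ge0).\tag{3.1}$$

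**Theorem 3.4.** *Suppose that Assumptions 3.1 and 3.2 hold. Then (1.1) has a minimizer w.h.p. Let $\hat x$ be any minimizer, and fix a node $i$, an integer $T\ge0$ and $\delta>0$.*

*(a) For every sequence of $T$-round protocols with $b=o(p^2)$, the output $x_i$ satisfies*
$$\|x_i-\hat x\|_\Sigma^2\ge e_i(T)-\delta\quad\text{w.h.p.}$$

*(b) If $L$ is a sufficiently large constant, Algorithm 2.1 satisfies*
$$\|x_i^L(T)-\hat x\|_\Sigma^2\le e_i(T)+\delta\quad\text{w.h.p.}$$
*This remains true when its messages are rounded to $O(p\log p)$ bits.*

**Remark 3.5.** Part (a) allows exact local solves, sketches of local Hessians and arbitrary encodings. The condition $b=o(p^2)$ cannot be replaced by $b=O(p^2)$. Indeed, the nodes could then relay their whitened data with every entry rounded to a small fixed precision. This perturbs the normalized data matrix slightly in operator norm. By Lemma B.1, any fixed accuracy is then reached once $T$ equals the diameter.

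To describe the rate, let
$$\theta=\Phi'(0^+),\qquad M(\gamma)=(\pi_je^{\gamma d_{ij}})_{i,j},\qquad \bar d=\sum_{i,j}\pi_i\pi_jd_{ij},\qquad D=\max_{i,j}d_{ij}.$$
Write $\rho$ for the spectral radius. Lemma A.1 gives $(1-\nu)^2/\alpha\le\theta\le1-\nu$.

**Theorem 3.6.** *Suppose that Assumptions 3.1 and 3.2 hold with $\nu<1$. There is a unique $\gamma>0$ with*
$$\theta\,\rho(M(\gamma))=1,\tag{3.2}$$
*and $T^{-1}\log e_i(T)\to-\gamma$ for every node $i$. Consequently, as $\varepsilon\to0$,*
$$\min\{T:e_i(T)\le\varepsilon\}\sim d_\theta\,\frac{\log(1/\varepsilon)}{\log(1/\theta)},\qquad d_\theta:=\frac{\log(1/\theta)}\gamma .$$
*Moreover $\bar d\le d_\theta\le D$, with $d_\theta\to\bar d$ as $\theta\to1$ and $d_\theta\to D$ as $\theta\to0$.*

Allowing protocols to know $x^\natural$ strengthens the lower bound. Algorithm 2.1 also uses this knowledge, in its initialization. The next theorem shows that the exponent does not depend on it.

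**Theorem 3.7.** *In the setting of Theorem 3.6, suppose that $\|x^\natural\|_\Sigma$ is bounded, and let $0<\gamma'<\gamma$. There are a constant $C$ and a subsequence of dimensions with the following property. For every $T$, some $T$-round protocol with $b=O(p\log p)$ has squared error at most $Ce^{-\gamma'T}$ at every node w.h.p. The protocol uses only the vectors $y_i$, products with $A_i$, $A_i^\top$ and $\Sigma^{\pm1/2}$, proximal maps of $g$, rounding, and linear combinations whose coefficients do not depend on $p$.*

## 4. Evaluation on Particular Networks

**4.1. Least squares.** Let $g=0$ and $\alpha<1$. Then $\nu=1-\alpha$, $\tau^2=\sigma^2/(1-\alpha)$ and $\Phi(s)=\alpha s$. Let a traveler start at $i$ and jump repeatedly to independent nodes drawn from $\pi$. Let $H$ be the number of jumps after which the total distance first exceeds $T$. Then (3.1) gives
$$e_i(T)=\frac{\sigma^2}{1-\alpha}\,\mathbb E\,\alpha^{H}.$$
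On the complete graph with equal shares, the optimal factor per round is $\alpha(n-1)/(n-\alpha)$.

**4.2. Path and two-star networks.** The 50-node path and two-star networks of [16] have nearly equal second eigenvalues, $0.9990$ and $0.9985$. The Fused Lasso experiments there use 25 or 30 consensus rounds per iteration on both. With equal shares, the path has $\bar d=16.66$ and the two-star has $D=3$. For every regularizer covered by Theorem 3.6, the optimal exponent on the two-star is therefore more than $5.5$ times that on the path.

**4.3. Expanders.** With equal shares and bounded degree, $\bar d\ge c\log n$. Reducing the error by a factor $\theta$ thus costs $\Omega(\log n)$ rounds in the long run. This holds even though the samples are identically distributed and the spectral gap may be constant.

## 5. Conclusion

For Gaussian data, the best error achievable for (1.1) with subquadratic messages is given by the delayed recursion (3.1). The graph and $T$ are fixed before $p\to\infty$, and we give no finite-$p$ error terms. Non-Gaussian designs, the Huber and logistic losses, and the network Lasso are not covered.

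## Appendix A. Gaussian queries and short messages

**A.1. Normalization.** Let $P=p+1$. Represent $x$ by $u=(\Sigma^{1/2}(x-x^\natural),\sigma)\in\mathbb R^P$, and put
$$X_j=N^{-1/2}[A_j\Sigma^{-1/2},\,-w_j].$$
The $X_j$ have independent $\mathcal N(0,1/N)$ entries, and $X_j$ carries the same information as $(A_j,y_j)$. Their stack $X$ has bounded operator norm w.h.p.

Since $X_ju=(A_jx-y_j)/\sqrt N$, we have $F=\frac12\|Xu\|^2+G(u)$. Here $G(u)=g(x)$, and $G=+\infty$ when the last coordinate differs from $\sigma$. Let $\eta$ be the Euclidean proximal map of $G/\nu$.

A *standard vector* has law $\mathcal N(0,I/N)$. If $Z$ is $\tau$ times a standard vector, Assumption 3.2 says that
$$\mathbb E\|\eta(Z)\|^2\to\tau^2,\qquad \mathbb E\langle Z,\eta(Z)\rangle\to(1-\nu)\tau^2.\tag{A.1}$$

We use two classical inequalities.

- Poincaré: $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2/N$ for functions of a standard vector.
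- Talagrand [15]: $W_2^2(\mu,\mu^0)\le2v\,\mathrm{KL}(\mu\|\mu^0)$ when $\mu^0$ is Gaussian with covariance at most $vI$.

**Lemma A.1.** *The function $\Phi$ is concave, nondecreasing and $(1-\nu)$-Lipschitz, with $\Phi(0)=0$ and $\theta\ge(1-\nu)^2/\alpha$. Let $Z,Z'$ be jointly Gaussian copies of $Z$ with cross-covariance $(\tau^2-s)I/N$, where $0\le s\le2\tau^2$. Then*
$$\limsup\tfrac12\mathbb E\|\eta(Z)-\eta(Z')\|^2\le(1-\nu)s,$$
*and the limit equals $\Phi(s)$ if $s\le\tau^2$.*

*Proof.* Let $a_k$ be the mean square of the degree-$k$ Hermite component of $\eta(Z)$. Both $\Phi_p(s)$ and $\frac12\mathbb E\|\eta(Z)-\eta(Z')\|^2$ equal
$$\sum_{k\ge1}a_k\big(1-(1-s/\tau^2)^k\big).$$
Since $0\preceq\nabla\eta\preceq I$ almost everywhere,
$$\sum_kka_k=\frac{\tau^2}N\mathbb E\|\nabla\eta\|_F^2\le\frac{\tau^2}N\mathbb E\operatorname{tr}\nabla\eta=\mathbb E\langle Z,\eta(Z)\rangle.$$
Also $\Phi_p(\tau^2)\ge a_1\ge(\mathbb E\langle Z,\eta(Z)\rangle)^2/\mathbb E\|Z\|^2$. All claims now follow from (A.1). ∎

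**A.2. Programs.** Fix $T$. For $0\le t\le T$, the *cone* of $(i,t)$ is the set of pairs $(j,s)$ with $0\le s\le t-d_{ij}$.

A *program* is a list of $K$ steps, with $K$ independent of $p$. Step $k$ has a node $j_k$, a time $t_k\in\{0,\dots,T+1\}$, a side, a *query* $q_k$ and an *innovation* $z_k$.

- On the right side, $q_k\in\mathbb R^P$, $z_k\in\mathbb R^{N_{j_k}}$ and $Y_k=X_{j_k}$.
- On the left side, the two spaces are exchanged and $Y_k=X_{j_k}^\top$.

Step $k$ is *inside* a cone if $(j_k,t_k)$ belongs to it, and *outside* otherwise. A vector is *regular* if it is a function of the innovations whose Lipschitz constant and value at the origin are bounded in $p$. Each $q_k$ is a regular function of $z_1,\dots,z_{k-1}$.

In the *ideal model* the innovations are independent standard vectors. Write $[v,v']$ for the limit of the ideal expectation of $\langle v,v'\rangle$. We pass to subsequences so that these limits exist. This suffices for Theorem 3.4, because the argument applies within any subsequence.

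For $0\le t\le T$, let $E_{i,t}$ be the ideal conditional expectation given the innovations inside the cone of $(i,t)$. Let $E_{i,T+1}$ be the identity, and let $E_{i,t}=0$ for $t<0$. These operators preserve regularity. We require:

- **(P1)** Queries with the same node and side are orthonormal for $[\cdot,\cdot]$.
- **(P2)** $q_k=(E_{j_k,t_k}-E_{j_k,t_k-1})\,q_k$.

In the *real model* the innovations are defined from the data by
$$z_k=Y_kq_k-\sum_l[z_l,q_k]\,q_l,\tag{A.2}$$
where $l$ runs over the steps of node $j_k$ on the opposite side. Only steps with $l<k$ contribute, and by (P2) only those with $t_l=t_k$. So if $t_k\le T$ and innovations are relayed, node $j_k$ can execute step $k$ at time $t_k$.

Write $v\approx v'$ if $\|v-v'\|\to0$ in probability in the real model. Call $z$ *fresh given* $\mathcal F$ if, on an extended probability space, $z\approx z'$ for a standard vector $z'$ independent of $\mathcal F$. If $z_1$ is fresh given $\mathcal F$ and $z_2$ is fresh given $(\mathcal F,z_1)$, then $(z_1,z_2)$ is fresh given $\mathcal F$. This follows by gluing the two couplings.

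**Lemma A.2.** *Fix a program and a deterministic protocol that emits messages of $b=o(p^2)$ bits at times $0,\dots,T$.*

*(a) The vector $(z_1,\dots,z_K)$ is fresh. In particular $\langle v,v'\rangle\to[v,v']$ in probability for regular $v,v'$. This part does not need (P2).*

*(b) For every cone, the outside innovations are jointly fresh given the inside innovations and all messages emitted in the cone.*

*Proof.* **Step 1: records.** At time $t$, node $j$ emits its message, executes its program steps of time $t$, and then makes some extra queries, specified in Step 2. A query is a product of $X_j$ or $X_j^\top$ with a vector. The *record* of $(j,t)$ lists the message, the coins used, the queries and their exact answers. Queries are chosen from independent coins and from what has already been recorded in the cone of $(j,t)$.

Reveal the records of a cone in order of time. Given the earlier items, each new item depends on the matrix of at most one node. By induction, the matrices remain conditionally independent. The conditional law $\mu_j$ of $X_j$ changes only when node $j$ acts. After $(j,t)$, it is determined by the records in the cone of $(j,t)$.

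Let $\mu_j^0$ be the Gaussian law of $X_j$ conditioned only on the linear equations given by its recorded queries and answers. Put $\Delta_j=\mathrm{KL}(\mu_j\|\mu_j^0)$, which is initially zero.

A message increases $\mathbb E\Delta_j$ by its conditional entropy, which is at most $b$. By the chain rule, a query decreases $\mathbb E\Delta_j$ by the expected divergence between the laws of its answer under $\mu_j$ and $\mu_j^0$. Call this amount the *gain* of the query. Since $\Delta_j\ge0$, the total gain of any sequence of queries at node $j$ is at most $(T+1)b$.

**Step 2: extra queries.** A *batch* is a randomized adaptive strategy that makes at most $K$ queries, based on the current records. Let $m=\lceil\sqrt b\rceil=o(p)$.

At $(j,t)$, define $m$ successive batches as follows. Let $\kappa_r$ be the supremum of the gain of a batch run after the first $r$ batches. Choose batch $r+1$ to have gain at least $\kappa_r/2$. Step 1 gives
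$$\sum_{r<m}\kappa_r\le2(T+1)b.$$
The node draws $r$ uniformly from $\{0,\dots,m-1\}$ and runs only the first $r$ batches. It thus makes $o(p)$ queries, and
$$\text{any further batch has gain at most }2(T+1)b/m=o(p).\tag{A.3}$$

**Step 3: induction.** Let $\mathcal C$ be a cone or the empty set, and let $k$ be outside $\mathcal C$. Write $j=j_k$ and $Y=Y_k$. Among the queries of node $j$ recorded in $\mathcal C$, let $U_0$ be the span of those on the side of $k$, and $W_0$ the span of the others. We prove two statements by induction on $k$, for all $\mathcal C$ at once:

1. The projection of $q_k$ on $U_0+Y^\top W_0$ is $\approx0$.
2. $z_k$ is fresh given $z_1,\dots,z_{k-1}$ and the records of $\mathcal C$.

By the induction hypothesis for the empty set and the Poincaré inequality, inner products of regular functions of $z_1,\dots,z_{k-1}$ converge to their ideal values.

*Statement 1.* It is trivial if $\mathcal C$ contains no pair with node $j$. Otherwise let $(j,t)$ be the last such pair, so that $t<t_k$. Let $\mathcal C'$ be the cone of $(j,t)$. The subspace $U_0+Y^\top W_0$ has dimension $o(p)$ and is determined by the records of $\mathcal C'$.

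By the induction hypothesis for $\mathcal C'$, we may replace those of $z_1,\dots,z_{k-1}$ that are outside $\mathcal C'$ by standard vectors independent of these records. This changes $q_k$ by $\approx0$. Given the records, the modified query has mean zero, because $E_{j,t}q_k=0$ by (P2). By the Poincaré inequality, its variance in any unit direction is $O(1/N)$. Summing over an orthonormal basis of the subspace proves Statement 1.

*Statement 2.* Enlarge $U_0$ and $W_0$ to $U$ and $W$ by adding the outside queries of node $j$ that precede $k$. By (P1) and Statement 1, the added vectors are asymptotically orthonormal, and asymptotically orthogonal to $U_0$ and $W_0$ respectively.

Write $\Pi$ for orthogonal projections. Then $\Pi_Uq_k\approx0$ and $\Pi_{W_0}Yq_k\approx0$. For a query $q_l$ added to $W_0$, (A.2) and (P1) give
$$\langle q_l,Yq_k\rangle=\langle Y^\top q_l,q_k\rangle\to[z_l,q_k].$$
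For an inside step $l$ of node $j$ on the opposite side, $[z_l,q_k]=0$. Hence $\Pi_WYq_k\approx\sum_l[z_l,q_k]q_l$, and
$$z_k\approx\Pi_W^\perp Y\,\Pi_U^\perp q_k.\tag{A.4}$$

Let $\mathcal F$ be generated by the records of $\mathcal C$, the matrices of all nodes other than $j$, and the answers to the outside queries of node $j$ before $k$. It determines $z_1,\dots,z_{k-1}$.

By Step 1, given the records of $\mathcal C'$, the matrix $X_j$ is independent of the other matrices and of the remaining records of $\mathcal C$. The outside queries of node $j$ therefore form a batch in the sense of (A.3). So the law of $Yq_k$ given $\mathcal F$ has expected divergence $o(p)$ from its law under Gaussian conditioning on all previous answers. If node $j$ does not appear in $\mathcal C$, this divergence is zero.

Under Gaussian conditioning, the right side of (A.4) has the law of $\|\Pi_U^\perp q_k\|\,\Pi_W^\perp z'$ with $z'$ standard. We have $\|\Pi_U^\perp q_k\|\to1$ and $\dim W=o(p)$. Talagrand's inequality now shows that $z_k$ is fresh given $\mathcal F$.

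Chaining Statement 2 over $k$ proves both parts of the lemma. ∎

**A.3. Submitting a vector.** Let $v$ be a regular vector in $\mathbb R^P$ or $\mathbb R^{N_j}$. We *submit* $v$ to node $j$ by extending the program as follows. For each $t=0,\dots,T+1$:

1. Take the increment $(E_{j,t}-E_{j,t-1})v$.
2. Subtract its $[\cdot,\cdot]$-projection on the existing queries with the same node, side and time.
3. If the remainder has nonzero limiting norm, normalize it and append it as a query of time $t$.

Increments of different times are orthogonal, so (P1) and (P2) are preserved.

Now $v\approx\sum_k[v,q_k]q_k$, summed over the queries of node $j$ on the side of $v$. Define
$$\Gamma_jv=\sum_k[v,q_k]\,z_k .$$
In the ideal model, $\Gamma_jv$ and $\Gamma_jv'$ are jointly Gaussian with cross-covariance $[v,v']I/N$. Such vectors are independent for different nodes or sides. By construction, for $0\le t\le T$,
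$$E_{i,t}\,\Gamma_jv=\Gamma_j\,E_{j,t-d_{ij}}v.\tag{A.5}$$
Let $Y$ be $X_j$ or $X_j^\top$, according to the side of $v$. Then (A.2) gives
$$Yv\approx\Gamma_jv+\sum_l[z_l,v]\,q_l,\tag{A.6}$$
summed over the opposite side of node $j$.

Innovations in $\mathbb R^{N_j}$ satisfy $[z_l,z_l]=\pi_j$. So after submitting $u\in\mathbb R^P$ and then $\Gamma_ju$, we obtain
$$X_j^\top\Gamma_ju\approx\Gamma_j\Gamma_ju+\pi_ju.\tag{A.7}$$

## Appendix B. Proof of Theorem 3.4

**B.1. A reference iteration.** Let $u^0$ represent $x^0$. Submitting vectors as they arise, define
$$R_j^\ell=\Gamma_ju^\ell,\qquad Z^{\ell+1}=-\sum_j\Gamma_jR_j^\ell,\qquad u^{\ell+1}=\eta(Z^{\ell+1}).$$
In the ideal model, $Z^{\ell+1}$ and $Z^{\ell'+1}$ have cross-covariance $[u^\ell,u^{\ell'}]I/N$. By (A.1), Lemma A.1 and induction,
$$[u^\ell,u^\ell]=\tau^2,\qquad \tau^2-[u^\ell,u^{\ell+1}]\le2\tau^2(1-\nu)^\ell.\tag{B.1}$$

Let $z_l$ be a left innovation of node $j$. Its coefficient in $Z^\ell$ is $-[R_j^{\ell-1},q_l]$. Regressing $z_l$ on $Z^\ell$ and using (A.1) gives
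$$[z_l,u^\ell]=-(1-\nu)[R_j^{\ell-1},q_l].$$
Put $R_j^{-1}=0$. Then (A.6) yields, for $0\le t\le T+1$,
$$X_jE_{j,t}u^\ell\approx E_{j,t}R_j^\ell-(1-\nu)E_{j,t}R_j^{\ell-1}.\tag{B.2}$$

The next lemma shows that this iteration finds the minimizer. Gordon's inequality is used to locate its norm, as in [17].

**Lemma B.1.** *For every $\delta>0$ there is $c>0$ such that, for each sufficiently large $\ell$, the set $\{u:F(u)\le F(u^\ell)+c\}$ has diameter at most $\delta$ w.h.p. In particular, minimizers exist and lie within $\delta$ of $u^\ell$ w.h.p.*

*Proof.* Put
$$\Lambda(Z)=\min_u\Big\{\frac\nu2\|u\|^2-\nu\langle Z,u\rangle+G(u)\Big\},\qquad F_*=\mathbb E\Lambda(Z)+\frac{\nu(1-\nu)\tau^2}2 .$$
The minimum is attained at $\eta(Z)$, and $\nabla\Lambda=-\nu\eta$. Lemma A.2(a), the Poincaré inequality and (A.1) give
$$G(u^\ell)\approx\mathbb E\Lambda(Z)-\nu\tau^2/2+\nu(1-\nu)\tau^2 .$$
By (B.1), and (B.2) with $t=T+1$, the limit of $\|Xu^\ell\|^2$ tends to $\nu^2\tau^2$ as $\ell\to\infty$. Hence $F(u^\ell)-F_*$ converges in probability to a number that tends to zero as $\ell\to\infty$.

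Let $S$ be a subset of the sphere of radius $r$, and let $\psi$ be bounded below on $S$. Gordon's inequality [8] states that, for standard vectors $z\in\mathbb R^P$ and $z'\in\mathbb R^N$,
$$\mathbb E\inf_{u\in S}\{\|Xu\|+\psi(u)\}\ge r\,\mathbb E\|z'\|+\mathbb E\inf_{u\in S}\{\psi(u)-\langle z,u\rangle\}.$$
The infimum on the left has variance $O(1/N)$.

Take $S=\{\|u\|=r\}\cap\operatorname{dom}G$ and $\psi=G/(\nu\tau)$. We use the bounds
$$\tfrac12\|Xu\|^2\ge\nu\tau\|Xu\|-\tfrac12\nu^2\tau^2,\qquad G(u)-\nu\langle Z,u\rangle\ge\Lambda(Z)-\tfrac\nu2r^2+\tfrac\nu2\|u-\eta(Z)\|^2 .$$
Both $u$ and $\eta(Z)$ have last coordinate $\sigma$, and $\|\eta(Z)\|\to\tau$ in probability. For fixed $r\ge\sigma$ it follows that
$$\inf_{\|u\|=r}F(u)\ge F_*+\frac\nu2\Big[\big(\sqrt{r^2-\sigma^2}-\sqrt{\tau^2-\sigma^2}\big)^2-(r-\tau)^2\Big]-o_{\mathbb P}(1).$$
Because $\sigma>0$, the bracket is positive for $r\ne\tau$. For $r<\sigma$ the infimum is $+\infty$.

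Fix a small $\beta>0$. For some $c>0$ and all large $\ell$, the convex set $\{F\le F(u^\ell)+c\}$ misses both spheres of radii $\tau\pm\beta$ w.h.p. It contains $u^\ell$, so it lies between them. By the parallelogram law, a convex subset of this shell has diameter at most $4\sqrt{\tau\beta}$. ∎

**B.2. Conditional variances.** We claim that, for $t\le T$,
$$[u^\ell-E_{i,t}u^\ell,\;u^\ell-E_{i,t}u^\ell]=e_i^\ell(t).\tag{B.3}$$
This is clear for $t<0$ and for $\ell=0$. Assume it for $\ell$, and let $t\ge0$. By (A.5), the part of $Z^{\ell+1}$ outside the cone of $(i,t)$ has covariance
$$\sum_j\pi_je_j^\ell(t-d_{ij})\,I/N=s_i^{\ell+1}(t)\,I/N .$$
In the ideal model it is independent of the inside innovations. The definition of $\Phi$ now gives (B.3) for $\ell+1$.

**B.3. The lower bound.** By averaging, it suffices to treat deterministic protocols. Let $o\in\mathbb R^P$ represent the output of node $i$. Project it on the ball of radius $2\tau$, which w.h.p. does not increase its distance to the minimizer. Then round its coordinates to precision $1/p$. We may now regard $o$ as a message of $O(p\log p)$ bits emitted at $(i,T)$.

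Write $u^\ell=f(z_{\rm in},z_{\rm out})$, splitting the innovations by the cone of $(i,T)$. By Lemma A.2(b), we may replace $z_{\rm out}$ by a standard vector $z'$ independent of $(o,z_{\rm in})$.

Given $(o,z_{\rm in})$, the distance $\|o-f(z_{\rm in},z')\|$ has variance $O(1/N)$. Its second moment is at least the total variance $V(z_{\rm in})$ of $f(z_{\rm in},z')$. The function $\sqrt V$ is Lipschitz uniformly in $p$. So Lemma A.2(a) and (B.3) give $V(z_{\rm in})\to e_i^\ell(T)$ in probability. Therefore
$$\|o-u^\ell\|^2\ge e_i^\ell(T)-o_{\mathbb P}(1).$$
Taking $\ell$ large and applying Lemma B.1 proves part (a).

**B.4. The upper bound.** We compare Algorithm 2.1 with the reference iteration. Up to errors $\approx0$:

- $x_i^\ell(t)$ is represented by $E_{i,t}u^\ell$;
- $r_i^\ell(t)/\sqrt N$ equals $-E_{i,t}R_i^\ell$;
- $\Sigma^{1/2}(m_i^\ell(t)-\pi_ix^\natural)$ equals the first $p$ coordinates of $-\Gamma_iE_{i,t}R_i^\ell$.

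We prove this by induction on $\ell$. The first statement holds for $\ell=0$. The second follows from the first and (B.2). The third follows from (A.7), applied to $E_{i,t}u^\ell$. By (A.5), the sum of the delayed messages then corresponds to $E_{i,t}Z^{\ell+1}$. Applying $\operatorname{prox}_s$ with $s=s_i^{\ell+1}(t)$ integrates out the rest of $Z^{\ell+1}$, which gives the first statement for $\ell+1$.

Part (b) now follows from (B.3) and Lemma B.1. The algorithm performs a bounded number of operations, each with bounded Lipschitz constant w.h.p. So rounding the messages to precision $1/p$ in these coordinates changes the output by $\approx0$. ∎

## Appendix C. Proofs of Theorems 3.6 and 3.7

**C.1. Proof of Theorem 3.6.** By Lemma A.1, $0<\theta<1$. The Perron root $\rho(M(\gamma))$ is continuous and strictly increasing in $\gamma\ge0$, from $1$ to $\infty$. So (3.2) has a unique solution.

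Let $v>0$ be the Perron vector, scaled so that $\min_iv_i=\tau^2$. The function $\phi_i(t)=v_ie^{-\gamma t}$ satisfies
$$\phi_i(t)=\theta\sum_j\pi_j\phi_j(t-d_{ij}),$$
and it dominates $e_i(t)$ for $t<0$. Concavity gives $\Phi(s)\le\theta s$. Since $\theta\pi_i<1$, induction on $t$ yields $e_i(t)\le\phi_i(t)$.

Conversely, $\Phi(s)>0$ for $s>0$, so every $e_i(t)$ is positive. Fix $\theta'\in(0,\theta)$. Since $e_i(t)\to0$, for all large $t$ we have
$$e_i(t)\ge\theta'\sum_j\pi_je_j(t-d_{ij}).$$
The same induction gives $e_i(t)\ge ce^{-\gamma't}$, where $\gamma'$ solves (3.2) for $\theta'$. Now let $\theta'\uparrow\theta$.

Row sums give $\rho(M(\gamma))\le e^{\gamma D}$. The matrix $M(\gamma)$ is similar to the symmetric matrix $(\sqrt{\pi_i\pi_j}\,e^{\gamma d_{ij}})$. Testing the latter on $(\sqrt{\pi_i})$ and using Jensen's inequality gives $\rho(M(\gamma))\ge e^{\gamma\bar d}$. Thus $\bar d\le d_\theta\le D$.

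Finally, $\log\rho(M(\gamma))=\gamma\bar d+O(\gamma^2)$ as $\gamma\to0$, and $\rho(M(\gamma))\ge e^{\gamma D}\min_i\pi_i$. These give the two limits. ∎

**C.2. Proof of Theorem 3.7.** Only Lemma A.2(a) is needed, so we submit vectors whole, without splitting them by time. Countably many vectors will occur, and we take a diagonal subsequence along which all their inner products converge.

Write $|v|_*^2=[v,v]$. By (B.1), the $u^\ell$ converge in the completion for this norm to some $u^\star$ with $|u^\star|_*=\tau$. By Lemma B.1, the real distance from a regular $u$ to the minimizer tends to $|u-u^\star|_*$.

*An update that does not use $x^\natural$.* Suppose $u$ represents a point $x$ computed by the operations listed in the theorem. By induction using (A.6), $u$ is regular up to $\approx0$. It depends on the left innovations of node $j$ only through $\Gamma_jr_1,\dots,\Gamma_jr_k$, where the $r$'s are the vectors to which $X_j^\top$ was applied during the computation.

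Any combination of these innovations that is uncorrelated with $\Gamma_jr_1,\dots,\Gamma_jr_k$ is independent of $u$. So the sum in (A.6) is, up to $\approx0$, a linear combination of $r_1,\dots,r_k$ with constant coefficients. The same holds on the other side, which sustains the induction.

Node $j$ can therefore obtain $\Gamma_ju$ from $A_jx-y_j$ and its own earlier vectors. It then forms
$$m_j(u)=\pi_jx-N^{-1/2}\Sigma^{-1}A_j^\top\Gamma_ju .$$
Given points $u_1,\dots,u_n$, (A.7) shows that $\operatorname{prox}(\sum_jm_j(u_j))$ is represented by
$$u^+=\eta(Z),\qquad Z=-\sum_j\Gamma_j\Gamma_ju_j .$$

*The delayed iteration.* Start from a common point, with $u_j(t)=u$ for $t\le0$, and relay the $m_j(u)$ to all nodes. At time $t\ge1$, node $i$ starts from $u_i(t-1)$ and replaces its own point by $u^+$ a total of $L$ times. For $j\ne i$ it uses $u_j(t-d_{ij})$.

Choose $\theta'>\theta$ with $\chi:=\theta'\rho(M(\gamma'))<1$. Choose $L$ so that, for all $i$,
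$$(\theta'\pi_i)^Le^{\gamma'}+\frac{\chi-\theta'\pi_i}{1-\theta'\pi_i}\le1.\tag{C.1}$$

*The starting point.* Consider the proximal gradient method in the $\Sigma$-metric, started at $x=0$ with a small constant step. Each step can be simulated in $D$ rounds. After $k$ steps its objective gap is $O(1/k)$ w.h.p. By Lemma B.1, its iterates converge to $u^\star$ in $|\cdot|_*$.

Let $\mathcal O$ be the affine span of these iterates and of all delayed iterates, including the inner ones, started from them. Each element of $\mathcal O$ can be delivered to all nodes in finitely many rounds. There are two cases.

1. Some $u^\circ\in\mathcal O$ has $|u^\circ|_*<\tau$. Then $[u^\circ-u^\star,u^\star]<0$. The lines through $u^\circ$ and late proximal gradient iterates therefore contain points of norm exactly $\tau$ arbitrarily close to $u^\star$. Start from such a point. By (A.1), all later points have norm $\tau$.
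2. Otherwise $u^\star$ has minimal norm in the closure of $\mathcal O$, so $[u-u^\star,u^\star]=0$ for all $u\in\mathcal O$. Start from a late proximal gradient iterate.

*Contraction.* Put $s=\sum_j\pi_j|u_j-u^\star|_*^2$. In units of $I/N$, the variance of $Z$ is $\sum_j\pi_j|u_j|_*^2$. Its covariance with $Z^\ell$ tends to $\sum_j\pi_j[u_j,u^\star]$ as $\ell\to\infty$. These two numbers are $(\tau^2,\tau^2-s/2)$ in case 1 and $(\tau^2+s,\tau^2)$ in case 2.

In both cases, rescaling $Z$ to variance $\tau^2$ moves $\eta(Z)$ by $O(s)$ and leaves covariance $\tau^2-s/2+O(s^2)$. Lemma A.1 gives
$$|u^+-u^\star|_*\le\big(2\Phi(s/2+O(s^2))\big)^{1/2}+O(s).$$
Hence $|u^+-u^\star|_*^2\le\theta's$ for small $s$. If the start is close enough to $u^\star$, then $s$ stays small, because $\theta'<1$.

Let $v$ be the Perron vector of $M(\gamma')$, scaled to dominate the initial squared error. By (C.1) and induction on $t$,
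$$|u_i(t)-u^\star|_*^2\le v_ie^{-\gamma't}.$$
The number of preparatory rounds does not depend on $T$ and is absorbed in $C$. Rounding is handled as in B.4. ∎

## Appendix D. Proof of Proposition 3.3

Fix $R$ with $R^2\ge\sigma^2+\|x^\natural\|_\Sigma^2$ for all $p$. For parameters $(\tau,\nu)$, put
$$v=x^\natural+\tau\xi,\qquad x=\operatorname{prox}(v),\qquad a=\mathbb E\langle\xi,x\rangle_\Sigma/\tau .$$
Gaussian integration by parts gives $0\le a\le p/N$.

For a small $\nu_0>0$ let $\tau_1=2R/\sqrt{\nu_0}$. By Brouwer's theorem, the map
$$(\tau,\nu)\mapsto\Big(\min\big\{(\sigma^2+\mathbb E\|x-x^\natural\|_\Sigma^2)^{1/2},\tau_1\big\},\ \max\{1-a,\nu_0\}\Big)$$
has a fixed point in $[\sigma,\tau_1]\times[\nu_0,1]$. We show that neither truncation is active there for large $p$, with $\nu_0$ independent of $p$.

*The truncation in $\nu$.* It suffices to show that $a<1-\nu_0$ when $\nu=\nu_0$. In case (a) this follows from $a\le p/N$.

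In case (b), put $\zeta=\Sigma\xi$ and cut the coordinates into consecutive blocks of length $k$, the last possibly shorter. Let $\bar\zeta$ replace each entry by its block average. Summation by parts gives
$$\langle\zeta,x\rangle=\langle\bar\zeta,x\rangle+\sum_lS_l(x_l-x_{l+1}).$$
Here $\mathbb E\|\bar\zeta\|^2\le C/k$, and each $S_l$ is a centered Gaussian variable of variance at most $Ck/p$.

Given $\omega>0$, take $k$ large and clip the $S_l$ at a large multiple of $p^{-1/2}$. Bound the clipped part by (2.2) and the other terms by the Cauchy–Schwarz inequality. This gives
$$a\tau\le C_\omega\,\mathbb Eg(x)+\omega\,(\mathbb E\|x\|_\Sigma^2)^{1/2}.$$
Since $g$ is a seminorm, $\|x\|_\Sigma\le\|v\|_\Sigma$ and $g(x)\le\nu\|v\|_\Sigma^2/2$. Also $\mathbb E\|v\|_\Sigma^2\le C\tau^2$. Hence
$$a\le CC_\omega\nu_0\tau_1+C\omega .$$
Since $\nu_0\tau_1=2R\sqrt{\nu_0}$, this is below $1/2$ if first $\omega$ and then $\nu_0$ is chosen small. So $\nu=1-a$ at the fixed point.

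*The truncation in $\tau$.* As in Lemma A.1, the variance of $x$ is at most $a\tau^2$. The map $x'\mapsto x'-\mathbb E\operatorname{prox}(x'+\tau\xi)$ is odd and nonexpansive, so $\|\mathbb Ex-x^\natural\|_\Sigma\le\|x^\natural\|_\Sigma$. Thus $\tau^2\le R^2+(1-\nu)\tau^2$, and $\tau\le R/\sqrt\nu<\tau_1$.

*Passing to the limit.* Take a subsequence along which the fixed points converge. They may be replaced by their limit. Indeed, the proximal map is nonexpansive, and by the resolvent identity, changing $\nu$ to $\nu'$ moves $x$ by at most $|1-\nu/\nu'|\,\|v-x\|_\Sigma$. The $\Phi_p$ are uniformly Lipschitz and vanish at zero, so they converge along a further subsequence. ∎
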